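# Rating Concentration via a Single Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rating concentration theorem of Huang and Jebara compares a user's average over training ratings with the expected average over query ratings. While its original proof applies McDiarmid's inequality twice and joins the results with a union bound, this article derives the theorem from one exponential moment. Once the user is fixed, each item together with its rating is a single independent sample, so the training and query means cancel exactly. The proof takes a few lines and assumes only Taylor's theorem and the inequalities of Jensen and Markov. It also shows that one of the two terms in the original bound can be deleted.

## 1 INTRODUCTION

This article gives a short, self-contained proof of the concentration theorem behind the collaborative filtering method of Huang and Jebara (2010). In their model, users and items are independent and identically distributed (*iid*), and a rating depends arbitrarily on its user and its item. Their Theorem 1 bounds the gap between a user's observed and expected rating statistics. The resulting constraints drive a maximum entropy estimator.

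The original argument, which is the only earlier proof of the theorem known to us, has two stages. The first controls the gap around its mean given the training items. That mean is itself random, so the second stage controls it separately. Each stage invokes the bounded differences inequality (McDiarmid, 1989) and contributes one term to the bound. The simplification here is to average over an item and its rating together. The gap then has mean zero, and the second stage disappears.

The tools involved are classical. Conditioning on row descriptors to obtain independence across columns is used in other analyses of latent variable models (Lee et al., 2017), and tail bounds under such conditional independence have been formulated in general terms (Ke & Honorio, 2019). After our reduction, one could finish by quoting the inequality of Hoeffding (1963) for a difference of two sample means. We instead prove the needed estimate directly, using the exponential moment method (Chernoff, 1952) and the standard second-derivative proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). None of these tools is claimed as new. The contribution is the reduction of the rating theorem to a single such calculation.

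## 2 PROBLEM DESCRIPTION

There are $M$ users with descriptors $u_i\in\Omega_u$ and $N$ items with descriptors $v_j\in\Omega_v$. User $i$ gives item $j$ a random rating $x_{ij}\in\{1,\dots,K\}$. The set $T$ indexes the observed training ratings and the set $Q$ indexes the unobserved query ratings, so $T$ and $Q$ are disjoint.

### 2.1 Assumptions

The assumptions are those of Huang and Jebara (2010). All descriptors are independent, with $u_i\sim p(u)$ and $v_j\sim p(v)$ for arbitrary distributions on arbitrary sample spaces. Given the descriptors, the ratings are independent with

$$p(x_{ij}\mid u_i,v_j)=g(x_{ij},u_i,v_j),$$

where $g$ is any measurable function that defines a distribution in its first argument. The sets $T$ and $Q$ are fixed. Sets revealed at random, independently of the descriptors and ratings, are covered by conditioning on them.

### 2.2 Concentration Bound

Let $f_k:\{1,\dots,K\}\to[0,1]$ be any feature function. Suppose user $i$ has $m_i\ge1$ training ratings and $\hat m_i\ge 1$ query ratings. The quantity to be bounded is

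$$\epsilon_{ik}=\frac1{m_i}\sum_{j\mid(i,j)\in T}f_k(x_{ij})-\frac1{\hat m_i}\sum_{j\mid(i,j)\in Q}\mathbb E\big[f_k(x_{ij})\mid u_i,v_j\big].\tag{1}$$

The second assertion below is Theorem 1 of Huang and Jebara (2010), with its original constants.

**Theorem 1.** *For every $t>0$,*

$$\Pr(\epsilon_{ik}\ge t)\le\exp\left(-\frac{2m_i\hat m_i\,t^2}{m_i+\hat m_i}\right).\tag{2}$$

*In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\epsilon_{ik}\le\sqrt{\frac{\ln\frac2\delta}{2m_i}}+\sqrt{\frac{(m_i+\hat m_i)\ln\frac2\delta}{2m_i\hat m_i}}.\tag{3}$$

*Both statements also hold conditionally on $u_i$.*

Appendix A contains the complete proof. The first term of (3) is unnecessary, even when both tails are controlled at once.

**Corollary 2.** *With probability at least $1-\delta$,*

$$|\epsilon_{ik}|\le\alpha_i':=\sqrt{\frac{(m_i+\hat m_i)\ln\frac2\delta}{2m_i\hat m_i}}.$$

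Indeed, the right side of (2) equals $\delta/2$ at $t=\alpha_i'$. Replacing $f_k$ by $1-f_k$ negates $\epsilon_{ik}$, so the lower tail also has probability at most $\delta/2$.

**Corollary 3.** *Suppose item $j$ has $n_j\ge1$ training ratings and $\hat n_j\ge1$ query ratings. With probability at least $1-\delta$, its training average of $f_k$ and its expected query average of $f_k$ differ by at most*

$$\beta_j':=\sqrt{\frac{(n_j+\hat n_j)\ln\frac2\delta}{2n_j\hat n_j}}.$$

This is Corollary 2 for the transposed rating matrix, which satisfies the same assumptions. Both corollaries imply their counterparts in the original paper and are deduced by the same symmetries.

### 2.3 Maximum Entropy

The estimator of Huang and Jebara (2010) maximizes entropy subject to one interval constraint per feature for each user and each item. Corollaries 2 and 3 allow the half-widths $\alpha_i'$ and $\beta_j'$ to be used in these constraints. At the same $\delta$, the original half-width for user $i$, which is the right side of (3), exceeds $\alpha_i'$ by the factor

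$$1+\sqrt{\frac{\hat m_i}{m_i+\hat m_i}}.$$

When $m_i=\hat m_i$, the new interval is about 41% narrower. Since $\delta$ is tuned by validation in practice, no claim about predictive accuracy is made here.

## 3 COMPARISON

Table 1 lists what each proof requires. The new proof removes the intermediate random mean and the estimate that controls it. It also avoids the martingale argument underlying McDiarmid's inequality. The one analytic step it retains, Hoeffding's lemma for a single finite distribution, is already needed inside the standard proof of that inequality.

*Table 1: Ingredients of the Two Proofs of Inequality (3).*

| | Huang & Jebara (2010) | Appendix A |
|---|---|---|
| Deviations estimated | two | one |
| Centering of $\epsilon_{ik}$ | random conditional mean | zero |
| Results invoked | McDiarmid, twice | Taylor, Jensen, Markov |
| Union bound | yes | no |
| Terms of (3) needed | both | second only |

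The retained step reflects a difficulty inherent in the statement, because (3) already implies a Hoeffding bound with the exact exponent. To see this, let the $v_j$ have any distribution on $[0,1]$ with mean $\mu$. Take $K=2$, $p(x=1\mid u,v)=v$ and $f_k(x)=I(x=1)$. The expected query average is then the mean $\bar v$ of $\hat m_i$ independent descriptors. As $m_i\to\infty$, the training average tends to $\mu$ in probability and the right side of (3) tends to $r=\sqrt{\ln(2/\delta)/(2\hat m_i)}$. Passing to the limit gives

$$\Pr(\mu-\bar v>r)\le\delta=2e^{-2\hat m_ir^2}.$$

Every proof of (3) therefore establishes Hoeffding's inequality for *iid* variables, up to the leading factor of 2.

## 4 DISCUSSION

The rating concentration theorem was proved under its original assumptions by one exponential moment calculation. For a fixed user, the sampling hierarchy reduces to an *iid* sequence of item-rating pairs. Treating these pairs as the samples shortens the proof, and it shows that the first term of the original bound came only from handling items and ratings separately.

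## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford University Press.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, *23*, 493–507.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Huang, B., & Jebara, T. (2010). Collaborative filtering via rating concentration. *Proceedings of AISTATS 2010* (pp. 334–341).

Ke, C., & Honorio, J. (2019). Exact inference with latent variables in an arbitrary domain. arXiv:1902.03099.

Lee, C., Li, Y., Shah, D., & Song, D. (2017). Blind regression via nearest neighbors under latent variable models. arXiv:1705.04867.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

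## A Concentration Proof

*Proof of Theorem 1.* The idea is that one moment generating function controls both averages in (1), and its linear term cancels between them.

Condition on $u_i$ throughout. The pairs $(v_j,x_{ij})$ then have joint law $\prod_j p(v_j)\,g(x_{ij},u_i,v_j)$, so they are independent copies of one pair $(v,x)$. Write $m=m_i$, $\hat m=\hat m_i$ and $c=1/m+1/\hat m$. Replace $f_k$ by $h=f_k-\frac12$, which leaves $\epsilon_{ik}$ unchanged.

Let $Z(s)=\mathbb E\,e^{sh(x)}$, a finite sum of exponentials, and let $L=\ln Z$. Since $h^2\le\frac14$, we have $Z''\le Z/4$, and hence

$$L''=\frac{Z''}{Z}-\left(\frac{Z'}{Z}\right)^2\le\frac14.$$

As $L(0)=0$, Taylor's theorem gives

$$L(s)\le sL'(0)+\frac{s^2}8\qquad\text{for all real }s.\tag{4}$$

Each training term $h(x_{ij})$ has moment generating function $Z$. That of each query term is at most $Z$, because Jensen's inequality gives $\mathbb E\,e^{s\mathbb E[h(x)\mid v]}\le\mathbb E\,e^{sh(x)}$ for all real $s$. The terms of (1) depend on distinct pairs and are therefore independent. By (4), for every $\lambda>0$,

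$$\ln\mathbb E\,e^{\lambda\epsilon_{ik}}\le mL\!\left(\frac\lambda m\right)+\hat mL\!\left(-\frac\lambda{\hat m}\right)\le\lambda L'(0)-\lambda L'(0)+\frac{c\lambda^2}8=\frac{c\lambda^2}8.$$

Markov's inequality with $\lambda=4t/c$ now yields

$$\Pr(\epsilon_{ik}\ge t)\le e^{-\lambda t+c\lambda^2/8}=e^{-2t^2/c}.$$

This is (2) conditionally on $u_i$, and averaging over $u_i$ gives it unconditionally. When $t$ is the second term of (3), the right side equals $\delta/2$. The first term of (3) is positive, so (3) holds with probability at least $1-\delta/2\ge1-\delta$. $\square$
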